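# A Short Proof of the Oracle Property for Ultra-High Dimensional Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the oracle property that Zhang, Lian and Yu (2020) obtained for SCAD-penalized partially linear single-index quantile regression. The unpenalized loss is minimized over a ball of radius $n^{-1/2}$ centered at an explicit linear statistic. One quadratic expansion on this ball gives existence, the convergence rate and asymptotic normality together. Sparsity then follows by counting the errors that lie near zero. Our growth conditions are weaker than the original ones. The printed theorem needs two provisos: (a) the tuning parameters must be at least of order $\sqrt{\log p/n}$ and $\sqrt{\log q/n}$; (b) the information bound must account for the scale of the delete-one-component Jacobian. We show by example that the statement is false if either is omitted.

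**Keywords:** Bahadur representation, B-splines, oracle property, SCAD, single-index model.

## 1. Introduction

Single-index quantile models describe nonlinear and heterogeneous effects of many covariates through one unknown univariate function. For independent copies $(y_i,\mathbf z_i,\mathbf x_i)$, $i=1,\dots,n$, of $(y,\mathbf z,\mathbf x)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, the partially linear version is

$$y=\eta(\mathbf z^T\boldsymbol\beta_0)+\mathbf x^T\boldsymbol\alpha_0+\varepsilon,\qquad P(\varepsilon\le 0\mid \mathbf z,\mathbf x)=\tau\in(0,1),\tag{1}$$

with $\|\boldsymbol\beta_0\|=1$ and $\beta_{01}>0$. Zhang, Lian and Yu (2020), abbreviated ZLY, studied this model with exponentially large $p$ and $q$ and a diverging number of relevant covariates. Their main result, Theorem 3, says that the SCAD-penalized spline criterion has a consistent local minimizer that discards the irrelevant covariates and has the limiting law of the oracle estimator.

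Fixed-dimensional theory was developed by Ma and He (2016) and Zhang, Lian and Yu (2017). Wang et al. (2012) and Sherwood and Wang (2016) proved oracle properties when the high-dimensional part is linear, by writing the criterion as a difference of convex functions. Li and Lv (2018) treated index parameters with $p^3=o(n)$ through smoothed estimating equations.

ZLY proceed in three stages. They prove a rate for the oracle estimator, then its asymptotic normality, and finally use empirical processes to compare values of the penalized criterion near it. We know of no other proof. Their supplement was not available to us, so our comparison is with the argument as their article describes it.

We begin instead with the linear statistic that the estimator should resemble. This simplifies the proof in three ways.

(i) The statistic is an explicit sum, so Hoeffding's inequality bounds its effect on every spline coefficient and every observed index. Near it, one Lipschitz estimate controls all the nonlinearity of the model.

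(ii) The loss has no linear term when expanded at this statistic. No preliminary rate theorem is needed, and orthogonalization is applied only to a linear problem.

(iii) Few residuals change sign. A count of them replaces any uniform approximation of the discontinuous scores of the irrelevant covariates.

The ingredients have precedents. Working on a small ball around the minimizer of a quadratic approximation is the device of Pollard (1991) and Hjort and Pollard (1993) for convex criteria. Observation-by-observation control appears in Portnoy (1985) and, for nonconvex problems, in Ma et al. (2020). We use the identity of Knight (1998), a covering argument of the kind in He and Shi (1994), and the comparison of scores with the penalty slope from Fan and Li (2001). Our contribution is their arrangement into a short proof for model (1). No result of ZLY is used.

Section 2 treats the oracle estimator and Section 3 the penalized estimator. Section 4 shows that the two provisos cannot be dropped, and Section 5 concludes. The lemmas and the proofs of the theorems are in the Appendix.

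## 2. Estimation with a Diverging Number of Relevant Covariates

### 2.1 The Setting

Let the nonzero coefficients be the leading subvectors $\boldsymbol\beta_{10}\in\mathbb R^{p_1}$ and $\boldsymbol\alpha_{10}\in\mathbb R^{q_1}$, with covariates $\mathbf z_1$ and $\mathbf x_1$. The index $u=\mathbf z^T\boldsymbol\beta_0$ has support $[a,b]$ of length $l$. Let $\boldsymbol\Pi=(\Pi_1,\dots,\Pi_N)^T$ be the B-spline basis of fixed order $d$ on $[a,b]$, scaled as in ZLY so that $\sum_k\Pi_k=\sqrt{N/l}$. As usual, the knots are quasi-uniform. Since $\mathbf z^T\boldsymbol\beta$ can leave $[a,b]$, we continue the two end pieces as polynomials. Put

$$s=p_1+q_1,\qquad D=N+s,\qquad \xi_n=\sqrt{D/n}+N^{-r},$$

where $r$ is the smoothness of $\eta$. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the oracle criterion is

$$\sum_{i=1}^n\rho_\tau\big(y_i-\boldsymbol\Pi(\mathbf z_{1i}^T\boldsymbol\beta_1)^T\boldsymbol\theta-\mathbf x_{1i}^T\boldsymbol\alpha_1\big).\tag{2}$$

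Index vectors are always constrained to have unit norm and positive first component.

### 2.2 Asymptotic Properties of the Oracle Estimator

Let $f=f(0\mid\mathbf z,\mathbf x)$ be the conditional density of $\varepsilon$ at zero. All projections use the inner product $(A,B)\mapsto E[fAB]$. Write $E_{\mathcal M}$ for the projection onto functions of $u$, and let $\boldsymbol\Pi(u)^T\boldsymbol\theta_0$ be the projection of $\eta(u)$ onto the splines. Any other approximant with error $O(N^{-r})$ has coefficients within $O(N^{-r})$ of $\boldsymbol\theta_0$, so this choice does not affect $\xi_n$-consistency.

Let $\widetilde{\mathbf J}$ be the Jacobian at $\boldsymbol\beta_{10}$ of $\boldsymbol\beta_1$ with respect to its last $p_1-1$ components. Its first row is $-(\beta_{02},\dots,\beta_{0p_1})/\beta_{01}$, and its other rows form an identity matrix. With $\mathbf A^{\otimes2}=\mathbf A\mathbf A^T$, set

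$$\mathbf J=\operatorname{diag}(\widetilde{\mathbf J},\mathbf I_{q_1}),\qquad \mathbf U=(\eta'(u)\mathbf z_1^T,\mathbf x_1^T)^T,$$

$$\boldsymbol\Omega=E[f(\mathbf U-E_{\mathcal M}\mathbf U)^{\otimes2}],\qquad \boldsymbol\Delta=\tau(1-\tau)E[(\mathbf U-E_{\mathcal M}\mathbf U)^{\otimes2}],$$

$$\mathbf W=(\mathbf J^T\boldsymbol\Omega\mathbf J)^{-1}\mathbf J^T\boldsymbol\Delta\mathbf J(\mathbf J^T\boldsymbol\Omega\mathbf J)^{-1}.$$

These are the matrices of ZLY. In the following conditions, no bound depends on $n$.

**(C1)** The components of $\mathbf z$ and $\mathbf x$ are uniformly bounded. For some constants $c,C>0$, we have $l\ge c$ and the density of $u$ lies between $c/l$ and $C/l$ on $[a,b]$.

**(C2)** In a fixed neighborhood of zero, $f(\cdot\mid\mathbf z,\mathbf x)$ is bounded above and away from zero and has a bounded derivative, uniformly in $(\mathbf z,\mathbf x)$.

**(C3)** The link $\eta$ lies in a Hölder ball of order $r\ge2$, and $\eta,\eta',\eta''$ are bounded.

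**(C4)** As functions of $u$, the components of $E_{\mathcal M}\mathbf U$ are bounded and lie in a Hölder ball of order $r'\ge1$. Also $d\ge\max(r,r')+1$.

**(C5)** The eigenvalues of $E[\mathbf z_1^{\otimes2}]$ and $E[\mathbf x_1^{\otimes2}]$ are bounded above, and $\mathbf J^T\boldsymbol\Omega\mathbf J\succeq c\,\mathbf J^T\mathbf J$ for some $c>0$.

Conditions (C1)–(C4) are assumed by ZLY. In (C5), their lower bound reads $\mathbf J^T\boldsymbol\Omega\mathbf J\succeq c\mathbf I$. Since $\mathbf I\preceq\mathbf J^T\mathbf J\preceq\beta_{01}^{-2}\mathbf I$, their condition implies ours when $\beta_{01}$ stays away from zero. When it does not, their version is insufficient for the theorem (Example 2).

Our growth conditions are

$$D^4\log n=o(n),\qquad s=o\big(N^{\min(r-1,\,2r')}\big),\qquad \sqrt{ns}=o\big(N^{\min(2r-1,\,r+r')}\big).\tag{3}$$

**Theorem 1** *Assume (C1)–(C5) and (3). There is an estimator $(\widehat{\boldsymbol\beta}_1,\widehat{\boldsymbol\alpha}_1,\widehat{\boldsymbol\theta})$ that is a local minimizer of (2) with probability tending to one and satisfies*

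$$\|\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}\|+\|\widehat{\boldsymbol\alpha}_1-\boldsymbol\alpha_{10}\|+\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|=O_p(\xi_n).\tag{4}$$

*For every deterministic sequence of unit vectors $\mathbf a$,*

$$\sqrt n\,\mathbf a^T\mathbf W^{-1/2}(\mathbf J^T\mathbf J)^{-1}\mathbf J^T\begin{pmatrix}\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}\\ \widehat{\boldsymbol\alpha}_1-\boldsymbol\alpha_{10}\end{pmatrix}\xrightarrow{d}N(0,1).\tag{5}$$

**Remark 1** The hypotheses of ZLY require, among other things, that

$$\frac{(N^4+s^6)\log n}{n},\quad \frac{s^5\log n}{N^{2r-2}},\quad \frac{s}{N^{r'}},\quad \frac{\sqrt n\,s}{N^{2r-1}},\quad \frac{\sqrt{ns}}{N^{r+r'}}$$

all tend to zero. These requirements imply (3) and force $s=o(n^{1/6})$. By comparison, if $r=r'=3$ and $N\asymp n^{1/7}$, then (3) permits every $s=o\{(n/\log n)^{1/4}\}$.

## 3. Penalized Estimation with Ultra-High Dimensional Covariates

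The penalized criterion is

$$Q(\boldsymbol\beta,\boldsymbol\alpha,\boldsymbol\theta)=\sum_{i=1}^n\rho_\tau\big(y_i-\boldsymbol\Pi(\mathbf z_i^T\boldsymbol\beta)^T\boldsymbol\theta-\mathbf x_i^T\boldsymbol\alpha\big)+n\sum_{j=1}^pp_{\lambda_1}(|\beta_j|)+n\sum_{j=1}^qp_{\lambda_2}(|\alpha_j|).$$

We use two properties of the SCAD penalty: $p_\lambda(t)=\lambda t$ on $[0,\lambda]$, and $p_\lambda$ is constant beyond a fixed multiple of $\lambda$. Let

$$\delta_n=\sqrt{D\log n/n}+N^{1/2-r}.$$

**Theorem 2** *Assume (C1)–(C5), (3), and*

$$\delta_n\ll\lambda_1\ll\min_{j\le p_1}|\beta_{0j}|,\qquad \delta_n\ll\lambda_2\ll\min_{j\le q_1}|\alpha_{0j}|,\tag{6}$$

$$\lambda_1\ge C_0\sqrt{\log p/n},\qquad \lambda_2\ge C_0\sqrt{\log q/n},\tag{7}$$

*where $C_0$ is a constant depending only on the bounds for the covariates and $\eta'$. Extend the estimator of Theorem 1 by zeros. With probability tending to one, the result is a local minimizer of $Q$. Hence $Q$ has a $\xi_n$-consistent local minimizer such that*

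*(i) its relevant coefficients satisfy (5);*

*(ii) its coefficients $\beta_j$, $j>p_1$, and $\alpha_j$, $j>q_1$, are all zero.*

**Remark 2** These are the conclusions of Theorem 3 of ZLY. They assume (6) with $\sqrt D\,\xi_n$ in place of $\delta_n$, which is stronger because (3) gives $\log n=o(D)$. In place of (7), they assume $\log p+\log q=o(n^c)$ for some $c\in(0,1/2)$. Now

$$nD\xi_n^2\ge\max(N^2,nN^{1-2r})\ge n^{2/(2r+1)},$$

so their hypotheses imply (7) whenever $c\le2/(2r+1)$. If $c$ may be any number below $1/2$, then (7) has to be added. Example 1 shows this, and shows that the order of the bound is sharp. Sherwood and Wang (2016) impose the analogous condition $\log p=o(n\lambda^2)$.

## 4. Examples

Both examples use the following design. Let $\tau=1/2$, let $\varepsilon$ be standard normal, and let $u,t,x_1,\dots,x_q$ be uniform on $[-1,1]$, all independent. Take $p=p_1=2$, $q_1=1$, $\alpha_{01}=1$, $\eta(u)=u$, and

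$$\mathbf z=u\boldsymbol\beta_0+(1+\beta_{01}t)\mathbf T,\qquad \mathbf T=(-\beta_{02},\beta_{01})^T.$$

Fix $r=r'\ge2$, and take $N\asymp n^{1/(2r+1)}$ and $\lambda_1=\lambda_2=\lambda=n^{-0.29}$.

Here $E_{\mathcal M}\mathbf z=u\boldsymbol\beta_0+\mathbf T$ and $\widetilde{\mathbf J}=\mathbf T/\beta_{01}$. Thus $\mathbf J^T\boldsymbol\Omega\mathbf J=f\mathbf I/3$, and $\mathbf W$ is a fixed multiple of $\mathbf I$. The eigenvalues of $E[\mathbf z^{\otimes2}]$ are $1/3$ and $1+\beta_{01}^2/3$. Also

$$N^{\max(4,\,r+3/2)}\log^2n=o(n),\qquad \sqrt n=o(N^{2r-1}),\qquad \sqrt D\,\xi_n=O(n^{-0.3})=o(\lambda).$$

Consequently all printed hypotheses of ZLY's Theorem 3 hold if $\min(\beta_{01},\beta_{02})\gg\lambda$ and $\log q=o(n^{0.45})$.

### 4.1 Example 1.

(Too many irrelevant covariates.) Take $\boldsymbol\beta_0=(3/5,4/5)^T$ and $q=\lceil\exp(25n\lambda^2)\rceil$, so that $\log q\asymp n^{0.42}$. Put $\psi_i=1/2-I(\varepsilon_i\le0)$ and $Z_j=n^{-1}\sum_i\psi_ix_{ij}$. The variables $\psi_ix_{ij}$ are independent and uniform on $[-1/2,1/2]$.

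Cramér's moderate deviation theorem says that a mean of $n$ bounded, centered, i.i.d. variables with variance $v$ exceeds $t_n$ with probability $\exp\{-(1+o(1))nt_n^2/(2v)\}$ when $n^{-1/2}\ll t_n\ll1$ (Dembo and Zeitouni, 1998, Section 3.7). Hence $P(Z_j>2\lambda)=\exp\{-(24+o(1))n\lambda^2\}$. By independence, $\max_{j>1}Z_j>2\lambda$ with probability tending to one.

Consider any $\xi_n$-consistent estimator satisfying (ii). Its fitted values have uniform error $O_p(\sqrt N\xi_n)=o_p(\lambda)$. All but a fraction $o_p(\lambda)$ of its residuals therefore have strictly the same sign as the errors. At the maximizing $j$, the right derivative of $Q/n$ in $\alpha_j$ is at most $-2\lambda+o_p(\lambda)+\lambda$. So, with probability tending to one, the estimator is not a local minimizer.

### 4.2 Example 2.

(An unbounded Jacobian.) Take $q=1$ and $\beta_{01}=n^{-\nu}$ with any $\nu\in(0,1/5]$, and choose $r$ with $1/(4r+2)<\nu$. For $\mathbf a=(1,0)^T$, the statistic in (5) is a constant times $\sqrt n\,\beta_{01}\mathbf T^T(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})$. For any $\xi_n$-consistent estimator this is $O_p(n^{1/(4r+2)-\nu})=o_p(1)$. Thus (4) and (5) cannot both hold.

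## 5. Conclusion

The oracle property for model (1) follows from one quadratic expansion around an explicit linear statistic and a count of small errors. Like the original theorem, the result asserts the existence of a good local minimizer. We have not addressed ZLY's separate results on the convergence of their algorithm and on the rate alone under weaker growth conditions.

## Appendix. Lemmas and Proofs

### A.1 Notation and Standard Facts

Write $P_n$ for the sample average and $\|h\|_n^2=P_nh^2$. The symbol $\lesssim$ denotes an inequality, for large $n$, up to a constant free of $n$. Put $\psi=\tau-I(\varepsilon\le0)$, $\xi=\xi_n$, $\delta=\delta_n$, and

$$\sigma=\sqrt{D\log n/n},\qquad \kappa=N\sigma+\sqrt s\,N^{1-r}.$$

Then $\xi\le\delta\le\kappa$. By (3), $N$ grows at least as a power of $n$, and $D\lesssim N^{r-1}$. Therefore

$$\begin{aligned}\delta D\log n&\lesssim (D\log n)^{3/2}n^{-1/2}+N^{-1/2}\log n\to0,\\ \sqrt n\,\xi\kappa&=ND\sqrt{\log n/n}+N^{1-r}\sqrt D\,(\sqrt{\log n}+\sqrt s)+\sqrt{ns}\,N^{1-2r}\to0.\end{aligned}\tag{8}$$

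In particular, $\sqrt D\kappa$, $N\sigma$ and $D\xi$ tend to zero. Conditions (C1) and (C5) give $a^2+b^2\lesssim Eu^2\lesssim1$. Hence $u$ is bounded, and its density is bounded above and away from zero.

**Splines.** We use the following facts (Schumaker, 1981, Chapters 4 and 6).

- On $[a,b]$, each $\Pi_k$ is nonnegative and is supported on at most $d$ consecutive knot intervals. Also $\int_a^b(\boldsymbol\Pi^T\boldsymbol\theta)^2\asymp\|\boldsymbol\theta\|^2$.
- A function in a Hölder ball of order $\nu\in[1,d]$ has a spline approximant with uniform error $O(N^{-\nu})$. If $\nu\ge2$, the same approximant has uniform error $O(N^{1-\nu})$ in the first derivative.

Let $\mathcal I=[a-1/N,b+1/N]$. All norms on polynomials of degree below $d$ are equivalent. Rescaling each knot interval therefore gives

$$\sup_{\mathcal I}|g^{(j)}|\lesssim N^j\sup_{[a,b]}|g|\tag{9}$$

for every piecewise polynomial $g$ of degree below $d$ on our knots, with derivatives taken piecewise.

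Let $I_k$ be the $1/N$-neighborhood of the support of $\Pi_k$ in $\mathcal I$. These intervals have length $O(1/N)$ and bounded overlap. Applying (9) to $\Pi_k$ gives, for $j\le2$, $t\in\mathcal I$ and $|t-t'|\le1/N$,

$$|\boldsymbol\Pi^{(j)}(t)^T\boldsymbol\theta|^2\lesssim N^{2j+1}\sum_k\theta_k^2I(t'\in I_k)\lesssim N^{2j+1}\|\boldsymbol\theta\|_\infty^2.\tag{10}$$

Since $d\ge3$, splines have Lipschitz first derivatives.

Let $g_0=\boldsymbol\Pi^T\boldsymbol\theta_0$. Its $L_2$ error is $O(N^{-r})$, so $\boldsymbol\theta_0$ is within $O(N^{-r})$ of the coefficients of the uniform approximant of $\eta$. By (10), for $j=0,1$,

$$\sup_{[a,b]}|g_0^{(j)}-\eta^{(j)}|\lesssim N^{j+1/2-r},\qquad E\big[(g_0^{(j)}-\eta^{(j)})^2(u)\big]\lesssim N^{2(j-r)}.\tag{11}$$

**Concentration.** Bernstein's inequality states that independent centered variables bounded by $B$, with variances summing to $v$, have a sum exceeding $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2Bt/3)\}$. Our other tool is a standard case of Dudley's inequality.

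**Lemma 1** *Condition on the covariates. Let $B$ be the unit ball of a norm $|\cdot|$ on $\mathbb R^m$, $m\ge0$. Let $\phi:B\to\mathbb R^n$ be nonrandom, with $\|\phi(0)\|_n\le A$ and $\|\phi(t)-\phi(t')\|_n\le A|t-t'|$. For an absolute constant $C_1$ and every $\mu>0$, with probability at least $1-4e^{-\mu}$,*

$$\sup_{t\in B}|P_n[\psi\phi(t)]|\le C_1A\sqrt{(m+\mu)/n}.$$

**Proof.** Put $X_t=\sqrt nP_n[\psi\phi(t)]/A$. Hoeffding's inequality bounds both $P(|X_0|>v)$ and $P(|X_t-X_{t'}|>v|t-t'|)$ by $2e^{-2v^2}$. For a process with such increments, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that

$$\sup_t|X_t-X_0|\le C\Big\{\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt\mu\,\operatorname{diam}B\Big\}$$

with probability at least $1-2e^{-\mu}$. The covering number $\mathcal N(\epsilon)$ of $B$ is at most $(3/\epsilon)^m$ for $\epsilon<1$, and is one otherwise. ∎

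### A.2 The Linear Statistic

Let the columns of $\mathbf T$ be an orthonormal basis of $\boldsymbol\beta_{10}^\perp$. We use coordinates $\gamma=(\gamma_1,\gamma_2,\gamma_3)\in\mathbb R^{D-1}$ defined by

$$\boldsymbol\theta=\boldsymbol\theta_0+\gamma_1,\qquad \boldsymbol\beta_1=\sqrt{1-\|\gamma_2\|^2}\,\boldsymbol\beta_{10}+\mathbf T\gamma_2,\qquad \boldsymbol\alpha_1=\boldsymbol\alpha_{10}+\gamma_3.$$

Tuples denote stacked column vectors. Put $\mathbf K=\operatorname{diag}(\mathbf T,\mathbf I_{q_1})$ and $\mathbf V=\mathbf K^T\mathbf U$, and define

$$\mathbf w=(\boldsymbol\Pi(u),\mathbf V),\qquad \mathbf H=E[f\mathbf w^{\otimes2}],\qquad \gamma^*=\mathbf H^{-1}P_n[\psi\mathbf w].$$

Note that $\|\mathbf w\|\lesssim\sqrt D$.

The matrices $\mathbf J$ and $\mathbf K$ have the same column space, so $\mathbf J=\mathbf K\mathbf R$ with $\mathbf R$ invertible. By (C5), $\boldsymbol\Sigma=\mathbf K^T\boldsymbol\Omega\mathbf K$ has eigenvalues of order one. By (C2), so does $\mathbf W_0=\boldsymbol\Sigma^{-1}\mathbf K^T\boldsymbol\Delta\mathbf K\boldsymbol\Sigma^{-1}$. Let $e_0=g_0(u)-\eta(u)$.

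**Lemma 2** *The eigenvalues of $\mathbf H$ are of order one, and $\|E[fe_0\mathbf w]\|\lesssim\sqrt sN^{-r-r'}$. If $\mathbf c$ is deterministic and $\mathbf c^T\mathbf W_0\mathbf c=1$, then $\sqrt n\,\mathbf c^T(\gamma_2^*,\gamma_3^*)\xrightarrow{d}N(0,1)$.*

**Proof.** The upper bound on $\mathbf H$ follows from (C5) and the spline norm equivalence. For $v=(v_1,t)$ with $v_1\in\mathbb R^N$, projecting out functions of $u$ gives $v^T\mathbf Hv\ge t^T\boldsymbol\Sigma t\gtrsim\|t\|^2$. Also $\|v_1\|^2\lesssim E(\boldsymbol\Pi(u)^Tv_1)^2\lesssim v^T\mathbf Hv+\|t\|^2$. These two inequalities give the lower bound.

Let $\mathbf V_\perp=\mathbf V-E_{\mathcal M}\mathbf V$, so that $\boldsymbol\Sigma=E[f\mathbf V_\perp^{\otimes2}]$. Let $\mathbf V_N$ be the residual of $\mathbf V$ after projection onto the splines. By (C4),

$$E\|\mathbf V_N-\mathbf V_\perp\|^2\lesssim sN^{-2r'}\to0.\tag{12}$$

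The variable $e_0$ is orthogonal to the splines and to $\mathbf V_\perp$. Thus $E[fe_0\mathbf w]=(0,E[fe_0(\mathbf V_N-\mathbf V_\perp)])$, and (11), (12) and Cauchy–Schwarz give the second claim.

Block inversion gives $(\gamma_2^*,\gamma_3^*)=(E[f\mathbf V_N^{\otimes2}])^{-1}P_n[\psi\mathbf V_N]$. We have $\|\mathbf c\|\lesssim1$, so by (12) the difference between $\mathbf c^T(E[f\mathbf V_N^{\otimes2}])^{-1}\mathbf V_N$ and $\mathbf c^T\boldsymbol\Sigma^{-1}\mathbf V_\perp$ tends to zero in $L_2$. Since $\psi$ is conditionally centered,

$$\sqrt n\,\mathbf c^T(\gamma_2^*,\gamma_3^*)=\sqrt nP_n[\psi\,\mathbf c^T\boldsymbol\Sigma^{-1}\mathbf V_\perp]+o_p(1).$$

The leading sum has variance one and independent centered terms bounded by $O(\sqrt{s/n})=o(1)$. Lindeberg's theorem applies. ∎

Second moments, with the Frobenius norm for matrices, give

$$\begin{gathered}\|P_n[f\mathbf w^{\otimes2}]-\mathbf H\|+\|(P_n-E)\mathbf z_1^{\otimes2}\|=O_p(D/\sqrt n),\qquad \sum_k\{(P_n-E)I(u\in I_k)\}^2=O_p(1/n),\\ \|(g_0^{(j)}-\eta^{(j)})(u)\|_n=O_p(N^{j-r})\ \ (j=0,1),\qquad \|(P_n-E)[fe_0\mathbf w]\|=O_p(N^{-r}\sqrt{D/n}).\end{gathered}\tag{13}$$

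On a covariate event of probability arbitrarily close to one, (13) holds with deterministic constants. **We condition on covariates in such an event.** All bounds below are uniform over it, so their $O_p$ and $o_p$ conclusions also hold unconditionally. On this event, for all vectors $v$ of the appropriate length,

$$\|\mathbf w^Tv\|_n\lesssim\|v\|,\quad \|\mathbf z_1^Tv\|_n\lesssim\|v\|,\quad \max_kP_nI(u\in I_k)\lesssim1/N,\quad \|P_n[fe_0\mathbf w]\|=o(n^{-1/2}).\tag{14}$$

### A.3 The Quadratic Expansion

Define the norm

$$\|\gamma\|_*=\sqrt{\log n}\,\|\gamma\|+\sqrt N\|\gamma_1\|_\infty+\max_i|\mathbf z_{1i}^T\mathbf T\gamma_2|+\max_i|\mathbf x_{1i}^T\gamma_3|,$$

which satisfies $\|\gamma\|_*\lesssim\sqrt D\|\gamma\|$. For fixed $M$, let $\mathcal B=\{\gamma:\|\gamma\|_*\le M\sigma\}$. Implied constants may now depend on $M$.

A second moment gives $\|\gamma^*\|=O_p(\sqrt{D/n})$. The other terms of $\|\gamma^*\|_*$ involve $N+2n$ linear forms $\mathbf b^T\gamma^*=P_n[\psi\,\mathbf w^T\mathbf H^{-1}\mathbf b]$ with $\|\mathbf b\|\lesssim\sqrt D$. Lemma 1 with $m=0$ and $\mu=2\log n$, and a union bound, show that their maximum is $O_p(\sigma)$. Hence $\|\gamma^*\|_*=O_p(\sigma)$, and

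$$\{\gamma:\|\gamma-\gamma^*\|\le n^{-1/2}\}\subset\mathcal B\tag{15}$$

with probability arbitrarily close to one when $M$ is large.

Write $g_\gamma=\boldsymbol\Pi^T(\boldsymbol\theta_0+\gamma_1)$. The index and the error of the fitted value at $\gamma$ are

$$u_\gamma=\sqrt{1-\|\gamma_2\|^2}\,u+\mathbf z_1^T\mathbf T\gamma_2,\qquad e_\gamma=g_\gamma(u_\gamma)-\eta(u)+\mathbf x_1^T\gamma_3.$$

Criterion (2) equals $nL(\gamma)$, where $L(\gamma)=P_n\rho_\tau(\varepsilon-e_\gamma)$. The gradient of $e_\gamma$ is

$$\dot e_\gamma=\big(\boldsymbol\Pi(u_\gamma),\ g_\gamma'(u_\gamma)\dot u_\gamma,\ \mathbf x_1\big),\qquad \dot u_\gamma=\mathbf T^T\mathbf z_1-\frac{u\gamma_2}{\sqrt{1-\|\gamma_2\|^2}}.$$

**Lemma 3** *Let $\gamma,\bar\gamma\in\mathcal B$. At every observation,*

$$|e_\gamma|\lesssim\delta,\qquad \|\dot e_\gamma\|\lesssim\sqrt D,\qquad |g_\gamma'(u_\gamma)-g_{\bar\gamma}'(u_{\bar\gamma})|\lesssim N\|\gamma-\bar\gamma\|_*.\tag{16}$$

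*For every $v\in\mathbb R^{D-1}$,*

$$\|(\dot e_\gamma-\dot e_{\bar\gamma})^Tv\|_n\lesssim N\|\gamma-\bar\gamma\|_*\|v\|,\qquad \|(\dot e_\gamma-\mathbf w)^Tv\|_n\lesssim\kappa\|v\|.\tag{17}$$

**Proof.** Put $t=\|\gamma-\bar\gamma\|_*$. Since $u$ is bounded and $\|\gamma_2\|\to0$ on $\mathcal B$, we have $|u_\gamma-u_{\bar\gamma}|+\|\dot u_\gamma-\dot u_{\bar\gamma}\|\lesssim t$ at every observation. In particular $|u_\gamma-u|\lesssim\sigma=o(1/N)$, so $u_\gamma\in\mathcal I$.

On $\mathcal I$, (10) gives $|g_\gamma^{(j)}-g_{\bar\gamma}^{(j)}|\lesssim N^jt$ for $j\le2$. By (11) and (9) applied to $g_0'$, we have $|g_0'|\lesssim1$ and $|g_0''|\lesssim N$ there. As $N\sigma\to0$, also $|g_\gamma'|\lesssim1$ and $|g_\gamma''|\lesssim N$. The mean value theorem now gives $|e_\gamma-e_0|\lesssim\sigma$ and the last bound in (16). The first two bounds follow from (11) and (10).

Split $v=(v_1,v_2,v_3)$ in the same way as $\gamma$. By (10) and (14),

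$$\|\{\boldsymbol\Pi(u_\gamma)-\boldsymbol\Pi(u_{\bar\gamma})\}^Tv_1\|_n^2\lesssim t^2N^3\sum_kv_{1k}^2P_nI(u\in I_k)\lesssim t^2N^2\|v_1\|^2.$$

The second block of $\dot e_\gamma-\dot e_{\bar\gamma}$ contributes at most a constant times $Nt\|\dot u_\gamma^Tv_2\|_n+t\|v_2\|\lesssim Nt\|v_2\|$. The third block is zero. This proves the first bound in (17).

For the second bound, take $\bar\gamma=0$ and note that

$$(\dot e_0-\mathbf w)^Tv=(g_0'-\eta')(u)\,\mathbf z_1^T\mathbf Tv_2.$$

By (13), this has empirical norm $O(\sqrt sN^{1-r}\|v\|)$. ∎

**Lemma 4** *Uniformly over $\gamma,\gamma+v\in\mathcal B$ with $\|v\|\le n^{-1/2}$,*

$$L(\gamma+v)-L(\gamma)=v^T\mathbf H(\gamma-\gamma^*)+\tfrac12v^T\mathbf Hv+o_p(1/n).$$

**Proof.** Put $h=e_{\gamma+v}-e_\gamma=\int_0^1\dot e_{\gamma+tv}^Tv\,dt$. The set $\mathcal B$ is convex, and $\|\gamma\|\lesssim\xi$ on it. Integrating (17) along segments gives

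$$\|h-\mathbf w^Tv\|_n\lesssim\kappa/\sqrt n,\qquad \|e_\gamma-e_0-\mathbf w^T\gamma\|_n\lesssim\kappa\xi.\tag{18}$$

In particular $\|h\|_n\lesssim n^{-1/2}$ and $\|e_\gamma\|_n\lesssim\xi$. Integrating the derivative of the check loss gives Knight's identity:

$$L(\gamma+v)-L(\gamma)=-P_n[\psi h]+P_nG,\qquad G=\int_{e_\gamma}^{e_{\gamma+v}}\{I(\varepsilon\le t)-I(\varepsilon\le0)\}\,dt.$$

*The linear term.* Apply Lemma 1 to $\phi(\gamma,\mathbf b)=(\dot e_\gamma-\mathbf w)^T\mathbf b$ on the unit ball of the norm $\max\{\|\gamma\|_*/(M\sigma),\|\mathbf b\|\}$. By (17), we may take $A\lesssim\kappa$. With $m=2D-2$ and $\mu=D$,

$$\sup_{\gamma\in\mathcal B}\|P_n[\psi(\dot e_\gamma-\mathbf w)]\|=O_p(\kappa\sqrt{D/n})=o_p(n^{-1/2}).$$

Hence $P_n[\psi h]=v^T\mathbf H\gamma^*+o_p(1/n)$ uniformly.

*The mean of $G$.* Let $\bar G$ be the expectation of $G$ given the covariates. By (C2) and (16),

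$$\bar G=\int_{e_\gamma}^{e_\gamma+h}\{ft+O(t^2)\}\,dt=fh(e_\gamma+h/2)+O\{\delta|h|(|e_\gamma|+|h|)\}.$$

Cauchy–Schwarz, (18) and $\delta\le\kappa$ give

$$P_n\bar G=v^TP_n[fe_0\mathbf w]+v^TP_n[f\mathbf w^{\otimes2}](\gamma+v/2)+O(\kappa\xi/\sqrt n).$$

The first term is $o(1/n)$ by (14). Replacing $P_n[f\mathbf w^{\otimes2}]$ by $\mathbf H$ costs $O(D\xi/n)$ by (13). Thus (8) yields $P_n\bar G=v^T\mathbf H(\gamma+v/2)+o(1/n)$ uniformly.

*The fluctuation of $G$.* By (16), $|G_i|\le|h_i|I(|\varepsilon_i|\le C\delta)$ and $|h_i|\lesssim\sqrt{D/n}\le\delta$. The variances of the $G_i$ therefore sum to $O(\delta n\|h\|_n^2)=O(\delta)$. For fixed $(\gamma,v)$ and $t>0$, Bernstein's inequality gives

$$P\{n|P_n(G-\bar G)|>t\}\le2e^{-c_t/\delta},$$

with $c_t>0$ free of $n$, $\gamma$ and $v$.

The admissible pairs $(\gamma,v)$ have a Euclidean $n^{-2}$-net of at most $(3n^2)^{2D}$ points. Since $\delta D\log n\to0$, the union bound over this net tends to zero. By (16), $nP_n(G-\bar G)$ is $O(n\sqrt D)$-Lipschitz in $(\gamma,v)$, so passing to the net costs $O(\sqrt D/n)$. Hence $P_n(G-\bar G)=o_p(1/n)$ uniformly. Combining the three estimates proves the lemma. ∎

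### A.4 Proof of Theorem 1

Let $\widehat\gamma=\gamma^*+\widehat v$ minimize the continuous function $L$ over the closed ball in (15). On the event, of vanishing probability, that this ball leaves $\{\|\gamma_2\|<1\}$, set $\widehat\gamma=0$. Lemma 4 is uniform, so on the event (15) it applies at $\gamma=\gamma^*$:

$$0\ge L(\widehat\gamma)-L(\gamma^*)=\tfrac12\widehat v^T\mathbf H\widehat v+o_p(1/n).$$

Since $M$ is arbitrary, it follows that

$$\|\widehat\gamma-\gamma^*\|=o_p(n^{-1/2}).\tag{19}$$

Thus $\widehat\gamma$ is interior to the ball, and so is a local minimizer, with probability tending to one. Also $\|\widehat\gamma\|=O_p(\sqrt{D/n})$, which gives (4).

The first component of $\widehat{\boldsymbol\beta}_1$ is positive with probability tending to one whenever $\beta_{01}\gg\sqrt{D/n}$, and in particular under (6). For smaller $\beta_{01}$ the sign convention must be dropped, and Theorem 1 refers to local minimization over the whole unit sphere.

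From $\mathbf J=\mathbf K\mathbf R$ we get $(\mathbf J^T\mathbf J)^{-1}\mathbf J^T=\mathbf R^{-1}\mathbf K^T$ and $\mathbf W=\mathbf R^{-1}\mathbf W_0\mathbf R^{-T}$. The statistic in (5) is therefore exactly $\sqrt n\,\mathbf c^T(\widehat\gamma_2,\widehat\gamma_3)$, where $\mathbf c=\mathbf R^{-T}\mathbf W^{-1/2}\mathbf a$. This vector satisfies $\mathbf c^T\mathbf W_0\mathbf c=1$ and so is bounded. Lemma 2 and (19) give (5). ∎

### A.5 Proof of Theorem 2

Let $\psi_\gamma=\tau-I(\varepsilon\le e_\gamma)$, which is a subgradient of $\rho_\tau$ at $\varepsilon-e_\gamma$. By (16), $|\psi_\gamma-\psi|\le I(|\varepsilon|\le C\delta)$ for all $\gamma\in\mathcal B$. By (C2) and Markov's inequality, $P_nI(|\varepsilon|\le C\delta)=O_p(\delta)$.

For each $j$, apply Lemma 1 to $\phi(\gamma)=g_\gamma'(u_\gamma)z_j$ with $\mu=\log(np)$. By (16), its Lipschitz constant for the norm $\|\cdot\|_*/(M\sigma)$ is $O(N\sigma)=o(1)$. By (11), we may therefore take $A$ to depend only on the bounds for $\eta'$ and the covariates. A union bound over $j$, together with the preceding count, gives

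$$\sup_{\gamma\in\mathcal B}\max_j|P_n[\psi_\gamma g_\gamma'(u_\gamma)z_j]|\le C_1A\sqrt{\log p/n}+O_p(\delta).$$

The same argument with $\phi=x_j$ bounds $P_n[\psi_\gamma x_j]$, with $q$ in place of $p$. Take $C_0=4C_1A$. By (6) and (7), with probability tending to one,

$$|P_n[\psi_\gamma g_\gamma'(u_\gamma)z_j]|\le\lambda_1/2,\qquad |P_n[\psi_\gamma x_j]|\le\lambda_2/2\qquad\text{for all }j\text{ and all }\gamma\in\mathcal B.\tag{20}$$

By (4), (6) and $\xi\le\delta$, with probability tending to one every relevant estimated coefficient lies strictly inside the flat part of its penalty. Fix a sample for which this holds, (15) and (20) hold, and $\widehat\gamma$ is interior to its ball.

Every feasible point near the zero-extended estimator has the form

$$\boldsymbol\beta=\big(\sqrt{1-\|\gamma_2\|^2-\|\zeta\|^2}\,\boldsymbol\beta_{10}+\mathbf T\gamma_2,\ \zeta\big),\qquad \boldsymbol\alpha=(\boldsymbol\alpha_{10}+\gamma_3,\ \chi),\qquad \boldsymbol\theta=\boldsymbol\theta_0+\gamma_1,$$

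with $(\gamma,\zeta,\chi)$ near $(\widehat\gamma,0,0)$. Let $\mathbf z_2$ and $\mathbf x_2$ be the irrelevant covariates. The residual at this point is

$$\varepsilon-e_\gamma-g_\gamma'(u_\gamma)\mathbf z_2^T\zeta-\mathbf x_2^T\chi+O(\|\zeta\|^2).$$

The remainder constant may depend on the fixed sample, but it is uniform for $\gamma$ near $\widehat\gamma$.

Let $\widehat Q$ be the value of $Q$ at the estimator. The subgradient inequality for $\rho_\tau$, (20), and the two properties of SCAD give

$$\frac{Q(\boldsymbol\beta,\boldsymbol\alpha,\boldsymbol\theta)-\widehat Q}{n}\ge L(\gamma)-L(\widehat\gamma)+\frac{\lambda_1}{2}\|\zeta\|_1+\frac{\lambda_2}{2}\|\chi\|_1-O(\|\zeta\|^2).$$

The right side is nonnegative in a sufficiently small neighborhood, so the estimator is a local minimizer of $Q$. The estimator depends neither on $M$ nor on the constants chosen in (13). Taking these large shows that the probability of local minimality tends to one. Consistency and (i) follow from Theorem 1, and (ii) holds by construction. ∎
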